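# Nonparametric Bootstrap for Degrees of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop inference from a single network for shortest-path statistics, such as the mean distance, the number of pairs more than $k$ steps apart, and the diameter. We work in the latent space model, with a normalised linking function that is bounded away from zero and infinity and satisfies a small-ball condition. The expected degree may lie anywhere between a sufficiently high power of $\log n$ and $o(n)$. Every sum over pairs of a monotone function of distance with bounded increments is shown to be asymptotically normal whenever its variance diverges, and we find that variance. We then give a polynomial-time bootstrap that is consistent for the diameter and, under a non-degeneracy condition, for all these sums. It suffices to estimate the link probabilities with uniform relative error $o(\log d/\log^2 n)$, where $d$ is the order of the expected degree. For the diameter this requirement is sharp. Resampling nodes without smoothing can give intervals for the mean distance whose coverage tends to zero.

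## 1 Introduction

Path lengths are among the most commonly reported features of a network. They measure how far information must travel, and they are the content of the claim that people are separated by six degrees. They are also hard to attach a standard error to. Whether two people are within $k$ steps of each other depends on links throughout the network, and the relevant $k$ may grow with the sample.

Nowakowicz (2024) proposes a bootstrap intended for statistics of the whole network. It estimates every link probability by smoothing, resamples the nodes, and redraws the links. Her validity theorem covers statistics related to U-statistics, with expected degree growing faster than $\sqrt{n\log n}$. She asks whether the method can be justified for more general statistics, and which notion of closeness between network distributions would guarantee this. For path lengths the degree restriction matters a great deal. At that density, with a linking function bounded below, any two people have a common friend, so the mean distance is a function of the number of links.

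We answer both questions for distance statistics, down to polylogarithmic degree. Throughout, the normalised linking function is bounded above and below and satisfies her small-ball condition. There are three contributions.

The first is a limit theory (Theorem 2). It covers every monotone function of distance with bounded increments, summed over pairs, provided the variance diverges. The variance has three sources: the sampled individuals, the realised links, and the scarcity of pairs that are still far apart. Each of them can dominate. No non-degeneracy is needed here, so the theorem also gives a central limit theorem for the mean distance of the Erdős–Rényi graph throughout our range of degrees.

The second is a bootstrap (Theorems 1 and 3). It has no tuning parameter to choose, and the same resampled networks serve for every statistic. It is consistent for the diameter. For the asymptotically normal statistics it is consistent under a non-degeneracy condition, which holds for all of them as soon as one type of individual is uniformly more sociable than another.

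The third identifies what such a bootstrap needs (Theorem 4). Let $d$ be the order of the expected degree. Uniform relative error $o(\log d/\log^2 n)$ in the link probabilities is sufficient, and error of exactly that order can give the wrong law for the diameter. The empirical bootstrap, which is valid for motif densities, can have zero limiting coverage for the mean distance.

Section 2 reviews related work. Section 3 defines the model and the procedure, Section 4 states the results, Section 5 gives examples and Section 6 concludes. Proofs are in Appendix A.

## 2 Related literature

### 2.1 Network bootstrap

Limit theory and resampling for subgraph counts are developed by Bickel, Chen, and Levina (2011), Bhattacharyya and Bickel (2015) and Green and Shalizi (2022). Levin and Levina (2019) generate whole networks from a fitted dot product model, with small-world measures among the intended uses. Their guarantee for whole networks, like that of Nowakowicz (2024), is convergence in a Wasserstein distance. It does not determine the fluctuations of a given statistic.

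The subsampling theory of Lunde and Sarkar (2023) is general, but takes a limit law as an input. Recent limit theorems beyond subgraph counts treat degree distributions (Lunde and Lahiri 2026) and spatial autoregressions (Li and Lunde 2026). We know of no earlier bootstrap guarantee for path lengths outside the case of diameter two.

### 2.2 Distances in random graphs

The distance between two random nodes has been studied extensively. See Chung and Lu (2002), van der Hofstad, Hooghiemstra, and Van Mieghem (2005), Bollobás, Janson, and Riordan (2007), Barbour and Reinert (2011) and Loomba and Jones (2021). The exponential approximation $q_k$ below is familiar from that literature. Those results describe the first-order size of our statistics. Confidence intervals require the much smaller fluctuations of an average over all pairs.

For Erdős–Rényi graphs, the Poisson law in Theorem 2(b) is due to Bollobás (1981). Fraiman and Mitsche (2018) study the diameter of inhomogeneous graphs.

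### 2.3 Linking function estimation

Our estimator is assembled from known parts. The distance between individuals is that of Auerbach (2022), as used by Nowakowicz (2024). Neighbourhood smoothing comes from Zhang, Levina, and Zhu (2017), and its two-sided form from Zeleneev (2020). To reach sparse networks we add spectral denoising in the manner of Chatterjee (2015). Borgs et al. (2017) use long paths for a similar purpose. We do not try to optimise the estimation rate.

### 2.4 Other

The main tool is a multiplicative bound on the correlation between two non-occurrence events (Lemma A.3). It is a relative of Janson's inequality and of the covariance inequality of Newman (1980), and its proof uses the standard interpolation by partial resampling. Lemma A.2 uses the conditioning argument of Boppana and Spencer (1989).

## 3 Model: setup, definitions and the bootstrap procedure

### 3.1 Setup

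Nodes $1,\dots,n$ have unobserved i.i.d. types $\xi_u\sim F$. Given the types, the links $A_{uv}=A_{vu}$, $u<v$, are independent Bernoulli variables with means

$$h(\xi_u,\xi_v)=\rho_n w_0(\xi_u,\xi_v),$$

where $w_0$ is symmetric and measurable. There are no self-links. Put

$$d=n\rho_n,\qquad k_n=\frac{\log n}{\log d},\qquad \Delta(x,y)=\sup_z|w_0(x,z)-w_0(y,z)|.$$

Thus $k_n$ is the order of a typical distance. Integrals over types are with respect to $F$.

### 3.2 The objects of interest

Let $\operatorname{dist}(u,v)$ be the length of a shortest path, set to $n$ if there is none, and let $\operatorname{diam}(A)$ be its maximum. For $1\le k<n$, let $N_k$ be the number of unordered pairs at distance greater than $k$.

Let $f$ be a function, which may depend on $n$, with increments $c_k=f(k+1)-f(k)\in[0,1]$. A *distance statistic* is

$$T=T(A)=\sum_{u<v}f(\operatorname{dist}(u,v))=\binom n2f(1)+\sum_{k=1}^{n-1}c_kN_k. \tag{1}$$

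**Example.** Up to sign and normalisation, $f(k)=k$ gives the mean distance, $f(k)=-1/k$ gives network efficiency, and $f(k)=-s^k$ with $0<s<1$ gives average decay centrality. A step function gives a single $N_k$.

### 3.3 Linking function estimator

Divide the nodes in advance into three groups of nearly equal size. For a group $V$, let $\hat\rho_V$ be the link density within $V$. Take the best approximation of rank $\lceil(n\hat\rho_V)^{1/2}\rceil$ to the adjacency matrix of $V$, and clip its entries to $[0,\hat\rho_V\log n]$. Call the result $\tilde A^V$.

For nodes $u,v$, let $V$ be the first group containing neither, and set

$$\hat\delta_{uv}^2=\frac1{|V|}\sum_{z\in V}\Big(\frac1{|V|}\sum_{z'\in V}\tilde A^V_{zz'}(A_{uz'}-A_{vz'})\Big)^2 .$$

Let $\hat\rho$ be the overall density and $J=\min\{n,\lceil n(n\hat\rho)^{-1/4}\rceil\}$. Let $S_u$ consist of the $J$ nodes $v$ with smallest $\hat\delta_{uv}$. For all $u,v$, including $u=v$, define

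$$\hat h(u,v)=J^{-2}\sum_{u'\in S_u}\sum_{v'\in S_v}A_{u'v'}. \tag{2}$$

### 3.4 Bootstrap procedure

1. Draw $\iota(1),\dots,\iota(n)$ independently and uniformly from the nodes.
2. Form $A^*$ by linking each pair $u<v$ independently with probability $\hat h(\iota(u),\iota(v))$.
3. Let $z^*_\alpha$ be the $\alpha$-quantile of $T(A^*)-E^*T(A^*)$, where stars on $P$ and $E$ denote conditioning on the data. The confidence interval for $ET$ is

$$CI=[\,T-z^*_{1-\alpha/2},\ T-z^*_{\alpha/2}\,]. \tag{3}$$

The centring in step 3 is part of the procedure. We make no claim about raw percentiles of $T(A^*)$.

### 3.5 Variance components

The following quantities appear in the theorems but are not needed to run the bootstrap. Let

$$(\mathcal K\varphi)(x)=n\int h(x,y)\varphi(y)\,dF(y),$$

let $\nu$ be the norm of $\mathcal K$ on $L^2(F)$, and let $n\,m_\ell(x,y)$ be the kernel of $\mathcal K^\ell$. Then $m_\ell$ approximates the expected number of paths of length $\ell$ between two nodes of given types. Set

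$$\mu_k=\sum_{\ell=1}^km_\ell,\qquad q_1=1-h,\qquad q_k=e^{-\mu_k}\ \ (k\ge2),\qquad \bar q_k=\iint q_k,\qquad \Lambda_k=\binom n2\bar q_k .$$

Write $Q^k_{ij}=(\mathcal K^i\otimes\mathcal K^j)q_k$ and define

$$a_k(x)=(n-1)\int q_k(x,\cdot),\qquad b_k(x)=\frac12\sum_{\substack{i,j\ge1\\ i+j\le k}}Q^k_{ij}(x,x),\qquad \gamma_k=\sum_{\substack{i,j\ge0\\ i+j\le k-1}}Q^k_{ij}.$$

A node of type $x$ belongs to about $a_k(x)$ distant pairs, and it brings about $b_k(x)$ other pairs within $k$ steps. A link between types $x,y$ brings about $\gamma_k(x,y)$ pairs within $k$ steps.

Put $g=\sum_kc_k(a_k-b_k)$, $\gamma=\sum_kc_k\gamma_k$ and $\lambda_k=\binom n2\iint q_k(1-q_k)$. The variance components are

$$\sigma^2_{\rm node}=n\operatorname{Var}g(\xi_1),\qquad \sigma^2_{\rm link}=\binom n2\iint h\gamma^2,\qquad \sigma^2_{\rm pair}=\sum_{k\ge2}c_k^2\lambda_k,$$

and $\sigma^2$ is their sum.

**Definition 1.** Let $B=\sum_kc_k\,k\,\nu^k\bar q_k$. The statistic $T$ is *non-degenerate* if $\sqrt n\,B=O(\sigma)$.

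Here $B$ is the order of the effect of one node's links on $T$. The condition holds when this effect varies across types on the same order. It corresponds to the requirement that a U-statistic have a first projection with positive variance.

## 4 Main results

**Assumption 1.** There are constants $M\ge1$ and $\kappa>0$ such that:

1.1 $\rho_n\to0$ and $d\ge(\log n)^{C_0}$, where $C_0$ is a sufficiently large constant depending only on $M$ and $\kappa$.

1.2 $F\{y:\Delta(x,y)\le s\}\ge s^\kappa/M$ for every type $x$ and every $s\in(0,1]$.

1.3 $1/M\le w_0\le M$.

Assumption 1.2 is the small-ball condition of Nowakowicz (2024). It holds for block models, and for Lipschitz functions of uniformly distributed types in $[0,1]^\kappa$. The procedure uses neither $M$ nor $\kappa$.

### 4.1 Consistency of the linking function estimator

**Theorem 1.** *Under Assumption 1, the estimator (2) satisfies*

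$$\max_{u,v}\frac{|\hat h(u,v)-h(\xi_u,\xi_v)|}{\rho_n}=o_p\Big(\frac1{k_n\log n}\Big). \tag{4}$$

### 4.2 Distributions of distance statistics

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) For any distance statistic, $\operatorname{Var}T\to\infty$ if and only if $\sigma\to\infty$. In that case*

$$\frac{\operatorname{Var}T}{\sigma^2}\to1,\qquad \frac{T-ET}{\sigma}\xrightarrow{d}N(0,1).$$

*(b) If $k=k(n)$ and $\Lambda_k$ is bounded, the total variation distance between the law of $N_k$ and $\operatorname{Poisson}(\Lambda_k)$ tends to zero. Moreover,*

$$\max_{k<n}\big|P(\operatorname{diam}(A)\le k)-e^{-\Lambda_k}\big|\to0 .$$

The variance diverges whenever $c_1$ is bounded away from zero, since $\sigma^2_{\rm link}$ is then at least of order $nd$. So part (a) always applies to the mean distance, efficiency and decay centrality.

### 4.3 Consistency of the bootstrap procedure

**Theorem 3.** *Suppose Assumption 1 holds. Let $\hat h$ be (2), or any symmetric estimator with values in $[0,1]$ that satisfies (4).*

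*(a) We have $\max_{k<n}|P^*(\operatorname{diam}(A^*)\le k)-P(\operatorname{diam}(A)\le k)|\xrightarrow{p}0$.*

*(b) If $T$ is non-degenerate and $\operatorname{Var}T\to\infty$, then*

$$\sup_s\big|P^*(T(A^*)-E^*T(A^*)\le s)-P(T-ET\le s)\big|\xrightarrow{p}0,$$

*and $P(ET\in CI)\to1-\alpha$.*

*(c) If $\operatorname{Var}T\to\infty$ and $\sigma_{\rm node}=o(\sigma)$, then $\liminf P(ET\in CI)\ge1-\alpha$.*

Part (c) covers Erdős–Rényi graphs, where $\sigma_{\rm node}=0$. The next result gives primitive conditions for part (b).

**Proposition 1.** *Suppose Assumption 1 holds. Every distance statistic is non-degenerate if there are two types $x,x'$ with*

$$\inf_z\big(w_0(x,z)-w_0(x',z)\big)>0. \tag{5}$$

*Even without (5), $N_k$ is non-degenerate if $\Lambda_k\to\infty$ and $\Lambda_k\le n/\log^4n$.*

Condition (5) holds when types include an additive or multiplicative sociability effect that can vary with the other characteristics held fixed.

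### 4.4 What cannot be weakened

The *empirical bootstrap* of Green and Shalizi (2022) replaces step 2 by $A^*_{uv}=A_{\iota(u)\iota(v)}$.

**Theorem 4.** *Let $w_0$ satisfy Assumptions 1.2 and 1.3.*

*(a) Let $k=k(n)\ge2$ be integers with $n^{1/k}\ge(\log n)^{C_0+1}$. There is a sequence $\rho_n$ satisfying Assumption 1.1, with $k_n\asymp k$, such that for every fixed $b>0$ the conclusion of Theorem 3(a) fails for*

$$\hat h(u,v)=\Big(1+\frac{b}{k_n\log n}\Big)h(\xi_u,\xi_v).$$

*(b) Suppose (5) holds. There is a sequence $\rho_n$ satisfying Assumption 1.1 for which the interval (3) for the mean distance, computed with the empirical bootstrap, has coverage tending to zero.*

Part (a) shows that uniform consistency without a rate is not enough. The reason for part (b) is that a second copy of a node creates no new shortcuts. The empirical bootstrap therefore has the distances of a network in which about 37% of the intermediaries have been removed.

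## 5 Examples

Let $\bar D$ denote the mean distance.

**Erdős–Rényi graphs.** For $w_0=1$ we have $\sigma_{\rm node}=0$ and $\gamma_k\sim kd^{k-1}q_k$. Pair noise is negligible for the mean distance (Remark A.1). Hence $\bar D$ is asymptotically normal under Assumption 1.1, with

$$\operatorname{sd}(\bar D)\sim\sqrt{\frac2{nd}}\ \sum_{k\ge1}k\,\frac{d^k}n\,e^{-d^k/n}.$$

**Heterogeneous networks.** Suppose (5) holds and $d=n^\zeta$, where $0<\zeta<1$ and $1/\zeta$ is not an integer. Then $\sigma\asymp\sqrt nB$, and

$$\operatorname{sd}(\bar D)\asymp n^{\zeta\lfloor1/\zeta\rfloor-3/2}.$$

The exponent is a discontinuous function of $\zeta$. The bootstrap follows these changes automatically, including the transitions between them.

**Distant pairs.** Let $T=N_k$, with $\nu^k/n\asymp\log n$ and $\Lambda_k\to\infty$. Under (5), and up to logarithmic factors, the node, link and pair variances are $\Lambda_k^2/n$, $\Lambda_k^2/(nd)$ and $\Lambda_k$. Pair noise takes over once there are fewer than about $n$ distant pairs.

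## 6 Conclusion and Extensions

Smoothing the link probabilities gives a valid bootstrap for distance statistics, and uniform relative error is the measure of accuracy that governs it. Our results do not cover degrees below the polylogarithmic range or linking functions that approach zero. We also do not obtain exact coverage for degenerate statistics. Maximal betweenness, which Nowakowicz (2024) studies by simulation, is not of the form (1) and would need a separate analysis.

## List of notation for the proofs

- $c,C$: positive constants that do not depend on $n$, $k$ or $C_0$.
- $\tilde O(x)$: a quantity bounded in absolute value by $Cx(\log n)^C$.
- $\varepsilon$: any quantity that is $\tilde O(1/\nu)$. We take $C_0$ large enough that each such quantity below tends to zero.
- $\rho=\rho_n$, $L=\lceil\log n\rceil$, $\bar h=\sup h$, and $\operatorname{osc}$ is supremum minus infimum.
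- $\theta_k=\nu^k/n$, $r_k=\nu^{k-1}\bar q_k$, $\omega_k=n\nu r_k^2$, and $s_k^2=\binom n2\iint h\gamma_k^2$.
- $H$: the matrix $(h(\xi_u,\xi_v))$, including its diagonal.
- $e,\beta$: unordered pairs of nodes, viewed as a potential link and as the ends of a path. We write $\xi_e$ for the two types and $h_e=h(\xi_e)$.
- $h(\pi)=\prod_{e\in\pi}h_e$: the weight of a set of links, or of a walk.
- $\pi\sim\pi'$: the paths share a link. This includes $\pi=\pi'$.
- $\mathcal P_\beta$: the paths of length at most $k$ in the complete graph whose ends are $\beta$.
- $P_\xi,E_\xi$: probability and expectation given the types.

## A Appendix: proofs

The standard results (R1)–(R5) are stated in Section A.4.

### A.1 Proof of consistency of the linking function estimator

*Proof of Theorem 1.* All bounds hold uniformly over nodes, with probability tending to one. The exponents $c$ in powers $d^{-c}$ depend only on $\kappa$.

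*Step 1: comparing distances between types.* Let $\mathcal W$ be the integral operator with kernel $w_0$. For types $x,y$, put $\varphi=w_0(x,\cdot)-w_0(y,\cdot)$ and $\delta(x,y)=\|\mathcal W\varphi\|_2$. Clearly $\delta\le M\Delta$.

We need a converse, as in Auerbach (2022). Suppose $\phi$ is bounded and Lipschitz with respect to $\Delta$. Then $|\phi|\ge\|\phi\|_\infty/2$ on some ball of radius $c\|\phi\|_\infty$, so Assumption 1.2 gives $\|\phi\|_2^2\ge c\|\phi\|_\infty^{2+\kappa}$. This applies to both $\varphi$ and $\mathcal W\varphi$. Since $\|\varphi\|_2^2=\mathcal W\varphi(x)-\mathcal W\varphi(y)$, we obtain

$$\Delta(x,y)^{2+\kappa}\le C\|\mathcal W\varphi\|_\infty\le C\,\delta(x,y)^{2/(2+\kappa)}. \tag{6}$$

*Step 2: denoising.* By Bernstein's inequality, $\hat\rho\asymp\hat\rho_V\asymp\rho$. By (R5), $\|A-H\|_{\rm op}=\tilde O(\sqrt d)$.

Let $r\asymp\sqrt d$ be the rank used for group $V$, and let $A_V,H_V$ be the principal submatrices. By Assumption 1.2 and a packing argument, $r$ balls of radius $Cr^{-1/\kappa}$ cover the type space. So there is a matrix $H'$ of rank at most $r$ with $\|H'-H_V\|_F\le Cdr^{-1/\kappa}$.

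Let $Y$ be the best rank-$r$ approximation to $A_V$. Expanding $\|A_V-Y\|_F^2\le\|A_V-H'\|_F^2$ gives

$$\|Y-H'\|_F^2\le2\langle A_V-H',Y-H'\rangle\le2\big(\sqrt{2r}\,\|A_V-H_V\|_{\rm op}+\|H_V-H'\|_F\big)\|Y-H'\|_F .$$

Clipping cannot increase the distance to $H_V$. Therefore $\|\tilde A^V-H_V\|_F=\tilde O(d^{1-c})$.

*Step 3: estimating $\delta$.* Given the types, $\tilde A^V$ is independent of the links from $u,v\notin V$ into $V$, and its entries are $\tilde O(\rho)$. By Bernstein's inequality, replacing these links by their means changes $\hat\delta_{uv}$ by $\tilde O(\rho^2d^{-1/2})$. By Step 2, then replacing $\tilde A^V$ by $H_V$ changes it by $\tilde O(\rho^2d^{-c})$. By Hoeffding's inequality, replacing the two averages over $V$ by integrals changes it by $\tilde O(\rho^2n^{-1/4})$. Hence

$$\hat\delta_{uv}/\rho^2=\delta(\xi_u,\xi_v)+\tilde O(d^{-c}).$$

*Step 4: smoothing.* By Assumption 1.2, each $u$ has at least $J\asymp nd^{-1/4}$ nodes within $\Delta$-distance $Cd^{-1/(4\kappa)}$. Step 3 and (6) then give $\Delta(\xi_u,\xi_v)=\tilde O(d^{-c})$ for all $v\in S_u$. Consequently

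$$|\hat h(u,v)-H_{uv}|\le\frac{\|A-H\|_{\rm op}}J+\tilde O(\rho d^{-c})=\tilde O(\rho d^{-c}).$$

For large $C_0$ this is $o(\rho/\log^2n)$, which implies (4). ∎

### A.2 Proof of the limit theorem

We need Theorem 2 for the fitted model as well as the true one. Call a sequence of models $(h,F)$, both depending on $n$, *regular* if Assumption 1.1 holds and, for a constant $M$,

$$\frac1M\le\frac h\rho\le M,\qquad F\Big\{y:\sup_z|h(x,z)-h(y,z)|\le\frac\rho{\log n}\Big\}\ge(\log n)^{-M}\quad\text{for all }x. \tag{7}$$

Assumption 1 implies regularity for large $n$, after enlarging $M$. We prove Theorem 2 for every regular sequence.

**Deterministic bounds.** The operator $\mathcal K$ has a positive eigenfunction $\psi$ with eigenvalue $\nu\asymp d$. By (7), $\sup\psi\le M^2\inf\psi$ and $\sup m_\ell\le M^4\inf m_\ell$. Evaluating $\langle\psi,\mathcal K^\ell\psi\rangle$ therefore gives, uniformly in $\ell$, $k$ and the types,

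$$m_\ell\asymp\nu^\ell/n,\qquad \mu_k\asymp\theta_k. \tag{8}$$

Let $k^*$ be the largest $k$ with $\theta_k\le C_1\log n$, where $C_1$ is a large constant depending only on $M$. Then $1\le k^*\le2k_n$, and $\theta_k\le1$ for $k<k^*$. If $k^*\ge2$, then $\nu^2\le C_1n\log n$, so both $n^{-1/2}$ and $\bar h$ are of the form $\varepsilon$.

For $k>k^*$ we have $\inf\mu_k\ge100\log n$. By (8), for any $k<n$,

$$\inf\mu_k\ge50\log n\quad\Longrightarrow\quad a_k,\ b_k,\ \gamma_k,\ \lambda_k,\ \Lambda_k\le n^{-40}. \tag{9}$$

For $k\le k^*$, moving both arguments of $\mu_k$ within the neighbourhoods in (7) changes it by $O(1)$. Hence $\sup q_k=\tilde O(\bar q_k)$. Also $\operatorname{osc}q_k\le C\theta_k\sup q_k$. With (8) and Jensen's inequality, these give

$$\sup\gamma_k=\tilde O(r_k),\qquad \iint\gamma_k\ge cr_k,\qquad c\,\omega_k\le s_k^2=\tilde O(\omega_k),\qquad \operatorname{osc}(a_k-b_k)=\tilde O(\nu r_k). \tag{10}$$

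Finally, if $k\ge2$ and $\theta_k=O(1)$, then $\bar q_k\asymp1$ and

$$\lambda_k=O(n\nu^k)=O(\omega_k/\nu). \tag{11}$$

**Lemma A.1.** *There is an event $\mathcal G$, determined by the types and of probability $1-O(n^{-100})$, on which the following hold.*

*(a) For $1\le\ell\le L$, $(H^\ell)_{uv}=m_\ell(\xi_u,\xi_v)(1+\tilde O(n^{-1/2}))$.*

*(b) Let $k\le k^*$, $i+j\le k$ and $\mathsf Q=(q_k(\xi_u,\xi_v))$. Then*

$$(H^i\mathsf QH^j)_{uv}=Q^k_{ij}(\xi_u,\xi_v)+\tilde O(n^{-1/2}\nu^{i+j}\bar q_k),\qquad \sum_{v\ne u}\mathsf Q_{uv}=a_k(\xi_u)+\tilde O(n^{-1/2}\nu r_k).$$

*The sums over pairs of $q_k$, $q_k(1-q_k)$ and $h\gamma_k^2$ equal their expectations up to a factor $1+\tilde O(n^{-1/2})$.*

*(c) Among walks of length $\ell\le L$ with prescribed distinct nodes at up to three positions, those that repeat a node carry a fraction $\tilde O(1/n)$ of the weight.*

*(d) Let $\pi$ be a path of length at most $k\le L$. For any pair $\beta$,*

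$$\sum_{\substack{\pi'\in\mathcal P_\beta\\ \pi'\sim\pi,\ \pi'\not\subset\pi}}h(\pi'\setminus\pi)=\tilde O(\theta_k/\nu),\qquad\quad \sum_{\substack{|\pi'|\le k\\ |\pi'\cap\pi|\ge2}}h(\pi'\setminus\pi)=\tilde O(\nu^{k-2}).$$

*Proof.* Condition on $\xi_u,\xi_v$. By (8) and Hoeffding's inequality,

$$\sum_zH_{uz}m_\ell(\xi_z,\xi_v)=m_{\ell+1}(\xi_u,\xi_v)\big(1+O(n^{-1/2}\log n)\big),$$

except with probability $e^{-c\log^2n}$. A union bound and induction on $\ell$ give (a).

For (b), first use (a) to replace positive powers of $H$ by the $m_\ell$. Each sum is then a single or double average of a bounded function of the types. The bounded differences inequality, with (10) and the bounds on $q_k$, gives the stated errors.

By (a) and (8), walks of length $\ell$ with a bounded number $j$ of prescribed positions have total weight of order $\nu^\ell n^{1-j}$. Forcing a free position to coincide with another position therefore costs a factor $O(1/n)$. There are $O(L^2)$ pairs of positions, which gives (c).

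For (d), split $\pi'$ into $j\ge1$ maximal runs of links shared with $\pi$ and at most $j+1$ remaining pieces. There are at most $(L+1)^{2j}$ choices of the runs and $(L+1)^{j+1}$ choices of the lengths of the pieces. A piece of length $\ell\ge1$ has total weight at most $C\nu^\ell/n$ if both ends are prescribed, and at most $C\nu^\ell$ if one end is free.

In the first sum there are at least $\max(1,j-1)$ pieces with prescribed ends, and the lengths total at most $k-1$. In the second there are $j-1$ such pieces, and the lengths total at most $k-2$. Summing the geometric series in $j$ gives (d). ∎

From here until the proof of Theorem 2, conditional statements are made on $\mathcal G$.

Fix $k$. Let $I_\beta$ indicate that no path in $\mathcal P_\beta$ is present, so that $N_k=\sum_\beta I_\beta$, and put $p_\beta=E_\xi I_\beta$. Let $z$ be a potential link or a node outside $\beta$. Write $p^z_\beta$ for the same probability after deleting $z$, and $\chi^z_\beta$ for the total weight of the paths in $\mathcal P_\beta$ through $z$. By Lemma A.1(a), for $2\le k\le k^*$ we have $\chi^z_\beta=\tilde O(1/n)$, unless $z$ is the link $\beta$ itself, when $\chi^z_\beta=h_\beta$. In both cases $\chi_\beta^z=\varepsilon$.

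**Lemma A.2.** *We have $P(N_{k^*+1}>0)=O(n^{-90})$. For $2\le k\le k^*$,*

$$-\log p_\beta=(1+\varepsilon)\mu_k(\xi_\beta),\qquad p^z_\beta-p_\beta=(1+\varepsilon)\,p_\beta\,\chi^z_\beta .$$

*Proof.* Let $\chi$ be the total weight of $\mathcal P_\beta$. By Lemma A.1(a, c), $\chi=\mu_k(\xi_\beta)(1+\tilde O(n^{-1/2}))$. By (R1), (R2) and Lemma A.1(d),

$$\exp\Big(-\frac\chi{1-\bar h}\Big)\le p_\beta\le\exp\Big(-\frac{\chi}{1+\tilde O(\theta_k/\nu)}\Big).$$

For $k=k^*+1$ the upper bound is at most $n^{-100}$ if $C_1$ and $C_0$ are large. This gives the first claim. For $2\le k\le k^*$ the two bounds give the formula for $\log p_\beta$.

The difference $p^z_\beta-p_\beta$ is the probability that some path of $\mathcal P_\beta$ through $z$ is present and none avoiding $z$ is. By (R1) it is at most $p^z_\beta\chi^z_\beta$. Rearranging bounds it by $(1+\varepsilon)p_\beta\chi^z_\beta$.

For the lower bound, condition on the presence of a path $\pi\in\mathcal P_\beta$ through $z$. With probability at least $p_\beta$, no path of $\mathcal P_\beta$ that is link-disjoint from $\pi$ is present. Given this decreasing event, (R1) and Lemma A.1(d) bound the probability of any other path by $\varepsilon$. So $\pi$ is the only path present with probability at least $(1-\varepsilon)h(\pi)p_\beta$. Sum these disjoint events over $\pi$. ∎

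The probabilities $p_\beta$ may be polynomially small, so additive covariance bounds are too weak. The next lemma gives a multiplicative bound that involves only overlaps between the two families of paths.

For $t\in[0,1]$, form $A^t$ by keeping each $A_e$ independently with probability $t$, and otherwise redrawing it from $\operatorname{Bernoulli}(h_e)$.

**Lemma A.3.** *Let $\Phi_{\beta\beta'}(t)=E_\xi[I_\beta(A)I_{\beta'}(A^t)]$ and $\bar t=t+(1-t)\bar h$. For any pairs $\beta,\beta'$,*

$$0\le\frac{d}{dt}\log\Phi_{\beta\beta'}(t)\le\frac1{1-\bar h}\sum_{\substack{\pi\in\mathcal P_\beta,\ \pi'\in\mathcal P_{\beta'}\\ \pi\sim\pi'}}|\pi\cap\pi'|\ \bar t^{\,|\pi\cap\pi'|-1}\,h(\pi\cup\pi').$$

*Proof.* Let $I^e$ be the value of $I$ with $e$ forced absent, and let $\partial_eI\ge0$ be $I^e$ minus the value with $e$ forced present. Differentiating in the keeping probability of each pair gives

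$$\Phi'(t)=\sum_eh_e(1-h_e)\,E_\xi\big[\partial_eI_\beta(A)\,\partial_eI_{\beta'}(A^t)\big]\ge0 .$$

Also $\partial_eI_\beta(A)\le I_\beta^e(A)\sum_{\pi\in\mathcal P_\beta,\,\pi\ni e}1\{\pi\setminus e\subset A\}$.

The entries of $(A,A^t)$ are associated by (R1), and $I^e_\beta(A)I^e_{\beta'}(A^t)$ is decreasing in them. So the expectation in the sum is at most

$$E_\xi\big[I^e_\beta(A)I^e_{\beta'}(A^t)\big]\sum_{\pi,\pi'\ni e}P_\xi\big(\pi\setminus e\subset A,\ \pi'\setminus e\subset A^t\big).$$

The first factor is at most $\Phi(t)/(1-h_e)^2$, because $P_\xi(A_e=A^t_e=0)\ge(1-h_e)^2$. Each probability is at most $\bar t^{\,|\pi\cap\pi'|-1}h(\pi\cup\pi')/h_e$. Summing over $e$ proves the lemma. ∎

Define the node and link terms

$$U_k=\sum_u\big[(a_k-b_k)(\xi_u)-E(a_k-b_k)(\xi_1)\big],\qquad W_k=-\sum_e\gamma_k(\xi_e)(A_e-h_e).$$

Let $W_k^\circ$ be the orthogonal projection of $N_k$, given the types, onto the span of the variables $A_e-h_e$. Put

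$$\tau^2=E_\xi(W_k^\circ)^2,\qquad R_k=N_k-E_\xi N_k-W^\circ_k .$$

**Lemma A.4.** *For $2\le k\le k^*$ we have $\tau^2=(1+\varepsilon)s_k^2$, and for all $t\in[0,1]$,*

$$\sum_{\beta\ne\beta'}\Phi'_{\beta\beta'}(t)\le\tau^2+\varepsilon\omega_k. \tag{12}$$

*Unconditionally,*

$$E(N_k-EN_k-U_k-W_k-R_k)^2\le\varepsilon\omega_k+n^{-10},\qquad ER_k^2\le(1+\varepsilon)\lambda_k+\varepsilon\omega_k+n^{-10}. \tag{13}$$

*Proof.* All variables involved are bounded by $n^{10}$, so $\mathcal G^c$ contributes at most $n^{-10}$ to (13).

*The link term.* We have $\operatorname{Cov}_\xi(I_\beta,A_e)=-(1-h_e)(p^e_\beta-p_\beta)$. Hence $W_k^\circ=-\sum_e\gamma_e^\circ(A_e-h_e)$, where by Lemma A.2

$$\gamma^\circ_e=\frac1{h_e}\sum_\beta(p^e_\beta-p_\beta)=\frac{1+\varepsilon}{h_e}\sum_\beta p_\beta\chi^e_\beta. \tag{14}$$

A path through $e=\{u,v\}$ consists of $e$ and two walks, starting at $u$ and $v$, with lengths $i+j\le k-1$. Lemma A.2 gives $p_\beta=(1+\varepsilon)q_k(\xi_\beta)$. So by Lemma A.1(b, c),

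$$\gamma_e^\circ=\sum_{i+j\le k-1}(H^i\mathsf QH^j)_{uv}+\varepsilon r_k=\gamma_k(\xi_e)+\varepsilon r_k .$$

It follows that $E_\xi(W_k^\circ-W_k)^2\le\varepsilon\omega_k$ and $\tau^2=(1+\varepsilon)s_k^2$.

*The residual.* Let $\Gamma_{\beta\beta'}$ be the sum in Lemma A.3 with $\bar t=1$. For $\beta\ne\beta'$, choose a node $z\in\beta'\setminus\beta$. Each $\pi\in\mathcal P_\beta$ contains at most one $\pi'\in\mathcal P_{\beta'}$, and only if it passes through $z$. Lemma A.1(d) thus gives

$$\Gamma_{\beta\beta'}=\tilde O(\theta_k^2/\nu+\chi^z_\beta)=\varepsilon .$$

Since $\Phi_{\beta\beta'}(0)=p_\beta p_{\beta'}$, Lemma A.3 yields $\Phi'_{\beta\beta'}\le(1+\varepsilon)p_\beta p_{\beta'}\Gamma_{\beta\beta'}$.

In $\sum p_\beta p_{\beta'}\Gamma_{\beta\beta'}$, the paths sharing exactly one link contribute at most

$$\sum_e\frac1{h_e}\Big(\sum_\beta p_\beta\chi^e_\beta\Big)^2=(1+\varepsilon)\tau^2,$$

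by (14). Paths of length at most $k$ have total weight $O(n\nu^k)$. So by Lemma A.1(d), those sharing two or more links contribute $\tilde O(\bar q_k^2n\nu^{2k-2})=\varepsilon\omega_k$. This proves (12).

Integrating (12) over $[0,1]$ bounds the sum of the covariances between distinct $I_\beta$. Therefore

$$E_\xi R_k^2=\operatorname{Var}_\xi N_k-\tau^2\le\sum_\beta p_\beta(1-p_\beta)+\varepsilon\omega_k=(1+\varepsilon)\lambda_k+\varepsilon\omega_k .$$

*The node term.* Let $N^z_k$ be the count after deleting node $z$. Then $E_\xi N^z_k$ does not depend on $\xi_z$, and

$$E_\xi N_k-E_\xi N_k^z=\sum_{v\ne z}p_{zv}-\sum_{\beta\not\ni z}(p^z_\beta-p_\beta).$$

Lemma A.2 gives $p_\beta-q_k(\xi_\beta)=\varepsilon\theta_k\bar q_k$. By Lemma A.1(b), the first sum is therefore $a_k(\xi_z)+\varepsilon\nu r_k$. By Lemmas A.2 and A.1(b, c), the second is

$$\frac12\sum_{\substack{i,j\ge1\\ i+j\le k}}(H^i\mathsf QH^j)_{zz}+\varepsilon\nu r_k=b_k(\xi_z)+\varepsilon\nu r_k .$$

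Since $\varepsilon\nu=\tilde O(1)$, (R3) bounds the variance of $E_\xi N_k-U_k$ by $\tilde O(nr_k^2)=\varepsilon\omega_k$, plus the contribution of $\mathcal G^c$. ∎

When $R_k$ is not negligible, we show that almost all of its randomness survives after nearly all links have been revealed.

**Lemma A.5.** *Suppose $2\le k\le k^*$, $\lambda_k\to\infty$ and $s_k^2=O(\lambda_k)$. Then $\theta_k\to\infty$. Let $t=1-\theta_k^{-1/2}$, and let $\mathcal F$ be generated by the types, the set of pairs kept in forming $A^t$, and the values of $A$ on that set. Put $Z=N_k-E(N_k\mid\mathcal F)$. Then $R_k-Z=o_p(\sqrt{\lambda_k})$, and the conditional law of $Z/\sqrt{\lambda_k}$ given $\mathcal F$ converges weakly in probability to $N(0,1)$.*

*Proof.* The first claim follows from (10) and (11). It implies $\sup q_k\to0$, so $E_\xi N_k\sim\lambda_k$.

Let $\tilde p_\beta=E(I_\beta\mid\mathcal F)$. Given $\mathcal F$, the networks $A$ and $A^t$ are i.i.d., so $E_\xi\tilde p_\beta\tilde p_{\beta'}=\Phi_{\beta\beta'}(t)$.

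Integrate Lemma A.3 over $[0,t]$ with $\beta=\beta'$. The terms with $\pi=\pi'$ contribute at most $t\mu_k(\xi_\beta)+\varepsilon$, and the others contribute $\varepsilon$ by Lemma A.1(d). With Lemma A.2 this gives

$$E_\xi\sum_\beta\tilde p_\beta^2\le2\sum_\beta p_\beta\,e^{-(1-t)\mu_k(\xi_\beta)}=o(\lambda_k). \tag{15}$$

Integrating (12) over $[t,1]$ gives

$$E_\xi\sum_{\beta\ne\beta'}\operatorname{Cov}(I_\beta,I_{\beta'}\mid\mathcal F)=o(\lambda_k). \tag{16}$$

Integrating it over $[0,t]$ and using (15) gives

$$\operatorname{Var}_\xi E(N_k\mid\mathcal F)\le t\tau^2+o(\lambda_k). \tag{17}$$

In particular, $E(N_k\mid\mathcal F)/\lambda_k\xrightarrow{p}1$. By (15), (16) and (R4), the conditional law of $N_k$ is within $o_p(1)$ in total variation of the Poisson law with the same mean. That mean diverges, which proves conditional normality.

The variable $E(W^\circ_k\mid\mathcal F)$ has variance $t\tau^2$ given the types. It is orthogonal to $E(R_k\mid\mathcal F)$, because

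$$E_\xi[R_k(A)W_k^\circ(A^t)]=t\,E_\xi[R_kW_k^\circ]=0.$$

So (17) shows that $E(R_k\mid\mathcal F)$ has second moment $o(\lambda_k)$. Finally,

$$Z-R_k=\big(W_k^\circ-E(W_k^\circ\mid\mathcal F)\big)-E(R_k\mid\mathcal F),$$

and the bracket has variance $(1-t)\tau^2=o(\lambda_k)$. ∎

*Proof of Theorem 2(a).* By (9) and Lemma A.2, indices $k>k^*$ contribute $o(1)$ to $\sigma$ and to $T$ in $L^2$. We drop them.

Since all $\gamma_k\ge0$, (10) gives

$$c\,c_k^2\omega_k\le c_k^2s_k^2\le\sigma^2_{\rm link}. \tag{18}$$

For $k=1$ we have $N_1=\binom n2-\sum_eA_e$. The Hoeffding decomposition gives $E(N_1-EN_1-U_1-W_1)^2=O(n^2\rho^2)=O(\rho\,\omega_1)$. Set $R_1=0$.

Put $U=\sum c_kU_k$, $W=\sum c_kW_k$ and $R=c_{k^*}R_{k^*}$. For $2\le k<k^*$, (11) and (13) give $ER_k^2\le\varepsilon\omega_k+n^{-10}$. There are at most $L$ indices, so (13) and (18) yield

$$\|T-ET-U-W-R\|_2=o(\sigma+1).$$

The three terms are orthogonal. Their variances are $\sigma^2_{\rm node}$, $(1+o(1))\sigma^2_{\rm link}$ and at most $\sigma^2_{\rm pair}+o(\sigma^2+1)$. Thus

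$$\operatorname{Var}T\le(1+o(1))\sigma^2+o(1). \tag{19}$$

Now suppose $\sigma\to\infty$. By (10) and (18), the summands of $W$ are uniformly $o(\sigma)$. Since $\sup\gamma=\tilde O(\iint\gamma)$, Chebyshev's inequality shows that the variance of $W$ given the types is $(1+o_p(1))\sigma_{\rm link}^2$.

The summands of $U$ are also uniformly $o(\sigma)$. Indeed, $\operatorname{osc}a_1=O(\sqrt{\rho\,\omega_1})$, and for $2\le k\le k^*$,

$$\operatorname{osc}(a_k-b_k)=\tilde O\big(\sqrt{\omega_k\nu/n}\big)=\tilde O(n^{-1/4})\sqrt{\omega_k}.$$

Apply Lindeberg's theorem to $W$ given the types, and then to $U$. For each real $s$,

$$Ee^{is(U+W)/\sigma}=\exp\Big(-\frac{s^2(\sigma^2_{\rm node}+\sigma^2_{\rm link})}{2\sigma^2}\Big)+o(1).$$

Pass to a subsequence along which $\sigma_{\rm pair}/\sigma$ converges. If the limit is zero, $R$ is negligible and normality follows.

Otherwise $k^*\ge2$ and $c_{k^*}^2\lambda_{k^*}\sim\sigma^2_{\rm pair}\asymp\sigma^2$. Since $c_{k^*}\le1$, this and (18) verify the hypotheses of Lemma A.5. Replacing $R$ by $c_{k^*}Z$ and $W$ by $E(W\mid\mathcal F)$ costs $o_p(\sigma)$, because $t\to1$. Conditioning on $\mathcal F$ then supplies the missing factor $\exp(-s^2\sigma^2_{\rm pair}/(2\sigma^2))$ in the characteristic function.

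So $(T-ET)/\sigma\xrightarrow{d}N(0,1)$. Fatou's lemma and (19) give $\operatorname{Var}T\sim\sigma^2$. By (19), divergence of the variance also implies $\sigma\to\infty$. ∎

*Proof of Theorem 2(b).* The case $k>k^*$ follows from (9) and Lemma A.2. For $k=1$, $\Lambda_1\to\infty$ and $P(N_1=0)\to0$. For $2\le k\le k^*$, on $\mathcal G$ we have

$$E_\xi N_k=(1+\varepsilon)\Lambda_k,\qquad \sum_\beta p_\beta^2+\sum_{\beta\ne\beta'}\operatorname{Cov}_\xi(I_\beta,I_{\beta'})=\tilde O(\Lambda_k^2/n),$$

by (12) and $\omega_k=n^3\theta_k^2\bar q_k^2/\nu$. If $\Lambda_k$ is bounded, (R4) gives the Poisson approximation. If $\Lambda_k\to\infty$, Chebyshev's inequality gives $P(N_k=0)\to0$. Every sequence $k(n)$ has a subsequence of one of these kinds, and $\operatorname{diam}(A)\le k$ exactly when $N_k=0$. ∎

**Remark A.1.** For the mean distance, $\sigma_{\rm pair}=o(\sigma_{\rm link})$. By (11), it is enough to consider $k=k^*\ge2$ with $\theta_k\to\infty$. Then (18) gives

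$$\sigma^2_{\rm link}\ge c\sqrt{\omega_k\omega_{k-1}}\ge cn\nu^k\bar q_k\ge c\,\theta_k\lambda_k .$$

### A.3 Proofs for the bootstrap procedure

*Proof of Theorem 3.* Given the data, $A^*$ is drawn from the model with linking function $\hat h$ and uniform types on $\{1,\dots,n\}$. Hats denote the quantities of Section 3.5 for this model, while $k^*$ refers to the true model.

With probability tending to one, the $\Delta$-ball of radius $1/(2\log n)$ around each $\xi_u$ contains a fraction at least $c(\log n)^{-\kappa}$ of the sample. By (4), the fitted model then satisfies (7), with a constant depending only on $M$ and $\kappa$. Theorem 2 holds along every regular sequence, so it applies to the fitted model in probability. It remains to compare parameters.

The fitted kernel $\hat m_\ell$ is the $\ell$th power of the matrix $\hat h$. By (4) and Lemma A.1(a), there is a deterministic $\eta\to0$ such that, with probability tending to one,

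$$\hat m_\ell(u,v)=m_\ell(\xi_u,\xi_v)\big(1+O(\eta/\log n)\big)\qquad\text{for all }\ell\le k^*+1\le3k_n .$$

For $k>k^*$ we get $\inf\hat\mu_k\ge50\log n$, so these indices are negligible in both models by (9). For $k\le k^*$,

$$\hat q_k(u,v)=q_k(\xi_u,\xi_v)\big(1+O(\eta\theta_k/\log n)\big),\qquad 1-\hat q_k=(1-q_k)(1+O(\eta)).$$

Since $\theta_k\le C_1\log n$ and all terms are nonnegative, Lemma A.1(b) gives, uniformly in $k\le k^*$,

$$\hat\Lambda_k\sim\Lambda_k,\qquad \hat\lambda_k\sim\lambda_k,\qquad \hat b_k=(1+o(1))b_k,\qquad \hat\gamma_k=(1+O(\eta))\gamma_k+\tilde O(n^{-1/2}r_k),$$

$$|\hat a_k-a_k|\le C\eta\min(1,\theta_k)\,a_k+\tilde O(n^{-1/2}\nu r_k).$$

The first relation and Theorem 2(b) prove (a). We also obtain

$$\hat\sigma^2_{\rm link}+\hat\sigma^2_{\rm pair}=(1+o_p(1))(\sigma^2_{\rm link}+\sigma^2_{\rm pair})+o_p(1). \tag{20}$$

Consider now the node variance. By (8), $b_k\le Ck\nu^k\bar q_k$. If $\theta_k\le1$, both $\theta_ka_k$ and $\operatorname{osc}a_k$ are at most $C\nu^k\bar q_k$. So these terms contribute $o(B)$ to $|\hat g-g|$ and $O(B)$ to $\operatorname{osc}g$.

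The only other term is $c_ka_k$ for $k=k^*$, when $\theta_k>1$. Its mean is at most $c_kn\bar q_k\le B$, and its standard deviation is at most $\operatorname{sd}(g)+CB$. Its contribution to $\hat g-g$, in empirical $L^2$ norm, is therefore $o_p(B+\operatorname{sd}(g))$.

Since $\operatorname{osc}g=\tilde O(B)$, the sample standard deviation of $g$ is $\operatorname{sd}(g)+o_p(B)$. Hence

$$\hat\sigma_{\rm node}=\sigma_{\rm node}+o_p(\sigma_{\rm node}+\sqrt nB+1).$$

Under the hypotheses of (b), this and (20) give $\hat\sigma/\sigma\xrightarrow{p}1$. Under those of (c), (20) gives $\hat\sigma\ge(1-o_p(1))\sigma$. In both cases Theorem 2(a) applies to both models. So the bootstrap quantiles are $\hat\sigma$ times the standard normal quantiles, up to $o_p(\hat\sigma)$. Parts (b) and (c) follow. ∎

*Proof of Proposition 1.* By (5) and Assumption 1.2, there are sets $X,X'$ of positive measure such that $h(x,\cdot)\ge(1+c)h(x',\cdot)$ for all $x\in X$ and $x'\in X'$. The same inequality holds for every $m_\ell$. Hence

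$$a_k(x)\le a_k(x'),\qquad b_k(x)\ge(1+c)^2b_k(x'),\qquad a_1(x')-a_1(x)\ge c\nu .$$

For $k\ge2$, (8) gives $b_k\asymp k\nu^k\bar q_k$. Therefore $g(x')-g(x)\ge cB$, and $\sigma_{\rm node}\ge c\sqrt nB$.

In the second case, $2\le k\le k^*$ and $\theta_k\asymp\log n$, so $\lambda_k\sim\Lambda_k$. Then

$$\sqrt nB\le Ck\theta_k\Lambda_k/\sqrt n\le C\sqrt{\Lambda_k}=O(\sigma_{\rm pair}).\qquad∎$$

*Proof of Theorem 4(a).* By continuity, choose $\rho_n$ so that $\Lambda_k=1$. By (8), $\theta_k\asymp\log n$. So Assumption 1.1 holds and $k_n\asymp k$. Theorem 2(b) gives $P(\operatorname{diam}(A)\le k)\to e^{-1}$.

The perturbed model is regular with probability tending to one. By Lemma A.1(a),

$$\hat\mu_k\ge\mu_k+\frac{kb}{k_n\log n}\,m_k-o(1)\ge\mu_k+cb .$$

Thus $\hat\Lambda_k\le e^{-cb}+o_p(1)$. The bootstrap probability is at least $\exp(-e^{-cb})-o_p(1)$, which stays above $e^{-1}$. ∎

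*Proof of Theorem 4(b).* Let $k=\lceil(\log\log n)^2\rceil$ and choose $\rho_n$ so that $\nu^k=n$. Assumption 1.1 holds. Let $T$ be the sum of all distances. By the proof of Proposition 1, $\sigma\ge cn^{3/2}$.

Let $S$ be the set of nodes drawn, which is independent of $A$. Except with probability $O(n^{-90})$, all of the following hold:

- $n/2\le|S|\le2n/3$, and no node is drawn more than $\log^2n$ times.
- $\sum_{v\in S}A_{uv}\psi(\xi_v)\le0.7\,\nu\,\psi(\xi_u)$ for every $u$, by Bernstein's inequality.
- The subgraph on $S$ has diameter at most $k+1$. This follows from Lemma A.2 at sample size $|S|$, for which $\theta_{k+1}\ge2^{-k}\nu\gg\log n$.

On this event $\operatorname{diam}(A^*)\le k+1$. So $T(A^*)$ is a constant minus

$$T'=\sum_{u<v}\big(k+1-\operatorname{dist}_{A^*}(u,v)\big)_+ .$$

Iterating the second property shows that at most $C(0.7\nu)^\ell$ walks of length $\ell$ within $S$ start at any given node. Deleting a bootstrap node affects only pairs joined through it by a walk of length at most $k$. The change in $T'$ is therefore $\tilde O((0.7\nu)^k)=\tilde O(0.7^kn)$.

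Apply (R3) to the $n$ independent draws. This gives

$$E\operatorname{Var}^*T(A^*)=\tilde O(0.49^kn^3)+o(1)=o(\sigma^2).$$

So both ends of the interval are within $o_p(\sigma)$ of $T$. By Theorem 2(a), its coverage tends to zero. ∎

### A.4 Useful results

**(R1) Association** (Esary, Proschan, and Walkup 1967). A collection of variables is associated if any two bounded increasing functions of it have nonnegative covariance. A single variable is associated, as are two binary variables with nonnegative covariance. A union of independent associated collections is associated.

**(R2) Janson's inequality** (Janson, Łuczak, and Ruciński 2000, Theorem 2.18). For independent links and a family $\mathcal P$ of sets of links, put $\chi=\sum_{\pi\in\mathcal P}h(\pi)$. The probability that no member of $\mathcal P$ is present is at most
$$\exp\Big(-\chi^2\Big/\sum_{\pi\sim\pi'}h(\pi\cup\pi')\Big),$$
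where the sum is over ordered pairs and includes $\pi=\pi'$.

**(R3) Efron–Stein inequality** (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Let $Y$ be a square-integrable function of independent variables, and let $Y_z$ be any square-integrable function of all but the $z$th. Then $\operatorname{Var}Y\le\sum_zE(Y-Y_z)^2$.

**(R4) Poisson approximation** (Barbour, Holst, and Janson 1992, Section 2.2). Let the indicators $I_\beta$ be decreasing functions of independent variables, with means $p_\beta$ summing to $\Lambda$. Then
$$d_{TV}\Big(\sum_\beta I_\beta,\operatorname{Poisson}(\Lambda)\Big)\le\min(1,\Lambda^{-1})\Big(\sum_\beta p_\beta^2+\sum_{\beta\ne\beta'}\operatorname{Cov}(I_\beta,I_{\beta'})\Big).$$

**(R5) Matrix concentration** (a consequence of Tropp 2012, Theorem 1.4). If the links are independent with means at most $Md/n$, and $d\ge\log n$, then $\|A-E_\xi A\|_{\rm op}\le C\sqrt{d\log n}$ with probability $1-O(1/n)$.
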